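# Relaxation thresholds for Halpern–Cesàro iterations with monotone operators and strictly pseudo-nonspreading mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a $k$-strictly pseudo-nonspreading mapping in a real Hilbert space, with $0<k<1$. Ezeora's algorithm combines a forward–backward step, the $n$th Cesàro mean of $\beta I+(1-\beta)T$ and a Halpern step, and requires $\beta\ge k$. We determine how far below $k$ a varying parameter $\beta_n$ can be taken when his other hypotheses are kept. The critical order of $k-\beta_n$ is $n^{-1/2}$: a sufficiently small multiple preserves strong convergence, while a sufficiently large multiple allows the iterates to tend to infinity in $\ell^2$. Without the forward–backward step, and with Halpern weights $(n+1)^{-\nu}$, $0<\nu\le1$, we also find the exact constant. The threshold is then $\sqrt{\min\{\nu/4,1/8\}(1-k)(\log n)/n}$.

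**Keywords:** monotone operators; strictly pseudo-nonspreading mappings; Cesàro means; over-relaxation.

**2020 AMS Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $F(T)$ is the fixed point set of a mapping $T:C\to C$. We write $T_\beta=\beta I+(1-\beta)T$. The mapping $T$ is *$k$-strictly pseudo-nonspreading* [15] if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|x-Tx-(y-Ty)\|^2+2\langle x-Tx,y-Ty\rangle\quad\forall x,y\in C.\tag{1}$$
The case $k=0$ gives the nonspreading mappings of Kohsaka and Takahashi [8]. We assume $0<k<1$.

A mapping $A:C\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. The resolvent of a maximal monotone operator $B$ is $J_\sigma=(I+\sigma B)^{-1}$.

Kurokawa and Takahashi [9] approximated fixed points of nonspreading mappings by combining Halpern's iteration [6] with Baillon's means [1]. Osilike and Isiogugu [15] treated the class (1) by taking means of $T_\beta$ with $\beta\ge k$. Liu et al. [10] added a forward–backward step to the nonspreading scheme. Ezeora [3] joined these two extensions. With the relaxation parameter allowed to vary, his algorithm starts from $x_1,u\in C$ and reads
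$$z_n=J_{\sigma_n}(I-\sigma_nA)x_n,\qquad y_n=\frac1n\sum_{i=0}^{n-1}T_{\beta_n}^iz_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.\tag{2}$$
We use the normalized mean that appears in the proof in [3]. The control conditions are
$$\alpha_n\in(0,1),\quad\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad0<a\le\sigma_n\le b<2\alpha.\tag{3}$$

**Theorem 1.1** (Ezeora [3]). *Let $T:C\to C$ satisfy (1), let $A$ be $\alpha$-inverse strongly monotone, and let $B$ be maximal monotone with $D(B)\subseteq C$. Assume (3) and $\Omega:=F(T)\cap(A+B)^{-1}(0)\ne\emptyset$. If $\beta_n\equiv\beta\in[k,1)$, then $x_n$ converges strongly to the metric projection $P_\Omega u$.*

When $A=0$ and $B$ is the normal cone operator of $C$, we have $z_n=x_n$ and $\Omega=F(T)$. We call this the *fixed point case*. It is the scheme of [15].

The condition $\beta\ge k$ makes $T_\beta$ quasi-nonexpansive, a device going back to Hicks and Kubicek [7] and Măruşter [11]. We ask how much of it is needed, and prove the following.

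* Algorithm (2) still converges if, for large $n$, $0\le k-\beta_n\le\frac1{16}(1-\frac b{2\alpha})\sqrt{(1-k)/n}$. It can diverge if $k-\beta_n\ge2\sqrt{(1-k)/n}$ for large $n$.
* In the fixed point case with $\beta_n\le k$ and $\alpha_n=n^{-\nu+o(1)}$, $0<\nu\le1$, the critical value of
$$s_n:=\frac{n(k-\beta_n)^2}{(1-k)\log n}$$
is exactly $\min\{\nu/4,1/8\}$.

For such weights, therefore, allowing a forward–backward step narrows the margin by a factor of order $\sqrt{\log n}$. We know of no earlier convergence theorem for these schemes with $\beta_n<k$. The recent counterexample of Bauschke and Tung [2] addresses a different question, the strong convergence of unanchored Cesàro means of firmly nonexpansive mappings.

Along an orbit, (1) is a discrete heat inequality for the squared distances between iterates. A two-index recursion of this kind was used by Suzuki [16] to obtain asymptotic regularity for mappings of nonspreading type. Here it shows that a small over-relaxation $\delta$ amplifies a squared disturbance by roughly $\exp(4n\delta^2/(1-k))$ in $n$ steps. Disturbances come from the forward–backward step, from the anchor, and from the failure of the previous mean to be a fixed point. These three sources give the three thresholds above.

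## 2. Preliminaries

From now on $\beta_n\in[0,k]$, and
$$\theta=1-k,\qquad\delta_n=k-\beta_n,\qquad\lambda_n=\theta+\delta_n\in[\theta,1],\qquad U=I-T.$$
Thus $T_{\beta_n}=I-\lambda_nU$. The set $F(T)$ is closed and convex [15].

**Definition 2.1.** Two pairs $X=(x,\xi)$ and $X'=(x',\xi')$ in $H\times H$ are *compatible* if
$$\tfrac\theta2\|\xi-\xi'\|^2\le\langle x-x',\xi-\xi'\rangle+\langle\xi,\xi'\rangle.\tag{4}$$

Condition (1) says exactly that the pairs $(x,Ux)$ are mutually compatible. Compatibility is unchanged by a common translation of $x$ and $x'$. It is equivalent to $[X,X']\le g(X)+g(X')$, where
$$g(X)=\langle x,\xi\rangle-\tfrac\theta2\|\xi\|^2,\qquad[X,X']=\langle x,\xi'\rangle+\langle x',\xi\rangle-(1+\theta)\langle\xi,\xi'\rangle.$$
For $q\in H$ put $g_q(x)=g(x-q,Ux)$. Then $g_p\ge0$ for $p\in F(T)$, and
$$\|T_{\beta_n}x-q\|^2=\|x-q\|^2-2\lambda_ng_q(x)+\frac{\delta_n}{\lambda_n}\|x-T_{\beta_n}x\|^2.\tag{5}$$

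**Lemma 2.1** [17]. *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

For $0<\sigma<2\alpha$, the mapping $N_\sigma=J_\sigma(I-\sigma A):C\to C$ is nonexpansive and has fixed point set $(A+B)^{-1}(0)$. In particular, $I-N_\sigma$ is demiclosed at zero [5]. The next two facts are standard. The constant in the first is that of Ogura and Yamada [14].

**Lemma 2.2.** *If $x\in C$, $p\in(A+B)^{-1}(0)$ and $0<a\le\sigma<2\alpha$, then*
$$\|N_\sigma x-p\|^2\le\|x-p\|^2-\Big(1-\frac\sigma{2\alpha}\Big)\|x-N_\sigma x\|^2,\qquad\|x-N_ax\|\le\|x-N_\sigma x\|.$$

*Proof.* Put $r=x-N_\sigma x$, $r'=x-N_ax$ and $\xi=\sigma(Ax-Ap)$. Since $J_\sigma$ is firmly nonexpansive,
$$\|x-p\|^2-\|N_\sigma x-p\|^2\ge\Big(\frac{2\alpha}\sigma-1\Big)\|\xi\|^2+\|r-\xi\|^2\ge\Big(1-\frac\sigma{2\alpha}\Big)\|r\|^2.$$
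Monotonicity of $B$ gives $\langle r'/a-r/\sigma,r'-r\rangle\le0$. Hence $(\|r'\|-\|r\|)(\|r'\|/a-\|r\|/\sigma)\le0$, which forces $\|r'\|\le\|r\|$. ∎

The following estimate is the basis of the convergence results.

**Lemma 2.3.** *Fix $\mu>2$, $K\ge0$ and $t_n>0$ with $nt_n^4\to0$. Let $T$ satisfy (1) and let $0\le\delta\le\min\{k,t_n\}$. For $w_0\in C$ put*
$$w_j=T_{k-\delta}^jw_0,\qquad e_j=\|w_{j+1}-w_j\|^2,\qquad\varepsilon=\delta/(\theta+\delta).$$
*Suppose that, for some $M_0,M_1\ge0$,*
$$\|w_j-w_0\|^2\le M_0+M_1j+K\varepsilon\sum_{i<j}e_i\qquad(1\le j\le n).\tag{6}$$
*Then, as $n\to\infty$ and uniformly in $T,\delta,w_0,M_0,M_1$,*
$$\varepsilon\sum_{j<n}e_j\le\frac{1+o(1)}{\mu-2}\exp\Big(\frac{\mu^2nt_n^2}\theta\Big)\Big(M_0+\frac{M_1}{\mu t_n}\Big).$$

*Proof.* Put $c=(1-\delta)/(\theta+\delta)$ and $d_{ij}=\|w_i-w_j\|^2$. For large $n$ we have $1\le c\le1/\theta$. By (4),
$$d_{i+1,j+1}-d_{ij}\le\varepsilon(e_i+e_j)+2c\langle w_i-w_{i+1},w_j-w_{j+1}\rangle.$$
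After polarization this becomes
$$L_{ij}:=(1+c)d_{i+1,j+1}+(c-1)d_{ij}-c\,d_{i+1,j}-c\,d_{i,j+1}\le\varepsilon(e_i+e_j).\tag{7}$$

Let $0<h<1/c$, and set $\omega=1/(1+(c-1)h)$, $p=1+\omega h$ and $r=1-h$. Then
$$\omega r+cp=1+c,\qquad\omega+(c-1)p=c,\qquad pr=1-\omega ch^2\ge1-ch^2.$$
The first two identities give
$$p^ir^jL_{ij}=F_{i,j+1}-F_{ij}+G_{i+1,j}-G_{ij},$$
where
$$F_{ij}=\omega p^ir^jd_{i+1,j},\qquad G_{ij}=p^ir^j\big(c\,d_{i,j+1}-(c-1)d_{ij}\big).$$

Write $\mathcal E(x)=\sum_{j<n}x^je_j$. Multiply (7) by $p^ir^j$ and sum over $0\le i<j<n$. We have $F_{i,i+1}=0$, $F_{in}\ge0$ and $G_{jj}=c(pr)^je_j$. Also $\sum_{m\ge1}(r^m+p^{-m})\le2/h+c$. Therefore
$$\Big(c-\frac{2\varepsilon}h-c\varepsilon\Big)\mathcal E(pr)\le\sum_{j<n}G_{0j}=\frac1\omega\sum_{j=1}^{n-1}r^{j-1}d_{0j}+c\,r^{n-1}d_{0n}.$$
The numbers $b_j=M_0+M_1j+K\varepsilon\sum_{i<\min\{j,n\}}e_i$ are nondecreasing, and $cr^{n-1}\le\sum_{j\ge n}r^{j-1}$. By (6), the right side is thus at most $(1+ch)\sum_{j\ge1}r^{j-1}b_j$. Summing this series, we obtain
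$$(ch-2\varepsilon-c\varepsilon h)\,\mathcal E(1-ch^2)\le(1+ch)\Big(M_0+\frac{M_1}h+K\varepsilon\,\mathcal E(1-h)\Big).\tag{8}$$

Now take $h=\mu t_n$ and $M=M_0+M_1/h$. Apply (8) first with $\sqrt{h/c}\ge h$ in place of $h$. This gives
$$\big(\sqrt{ch}-(3+2K)\varepsilon\big)\,\mathcal E(1-h)\le2M.$$
Since $\varepsilon\le ct_n/(1-t_n)$, it follows that $\varepsilon\mathcal E(1-h)\le O(\sqrt{t_n})M$. Inserting this in (8), we get
$$\varepsilon\,\mathcal E(1-ch^2)\le\frac{1+o(1)}{\mu-2}M.$$
Finally, $\mathcal E(1)\le(1-ch^2)^{-n}\mathcal E(1-ch^2)$, and $(1-ch^2)^{-n}\le(1+o(1))e^{nh^2/\theta}$ because $nh^4\to0$. ∎

The remaining lemmas are used for the counterexamples. The first adapts the averaging argument behind Kirszbraun-type theorems (see Minty [12]).

**Lemma 2.4.** *Let $U:D\subseteq H\to H$ have a nonempty graph consisting of mutually compatible pairs. Then $I-U$ extends to a $k$-strictly pseudo-nonspreading mapping of $H$ into itself.*

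*Proof.* By Zorn's lemma it suffices to add one point $x$ to $D$. For each pair $(x_i,\xi_i)$ of the graph, put
$$f_i(\xi)=\tfrac\theta2\|\xi-\xi_i\|^2-\langle x-x_i,\xi-\xi_i\rangle-\langle\xi,\xi_i\rangle.$$
The sets $\{f_i\le0\}$ are weakly compact. If $\xi=\sum\pi_i\xi_i$ is a finite convex combination, then
$$\sum_i\pi_if_i(\xi)=\frac12\sum_{i,j}\pi_i\pi_j\Big(\tfrac\theta2\|\xi_i-\xi_j\|^2-\langle x_i-x_j,\xi_i-\xi_j\rangle-\langle\xi_i,\xi_j\rangle\Big)-\frac12\|\xi\|^2\le0.$$
So the convex hull of any finitely many $\xi_i$ is covered by the corresponding sets. By the KKM lemma of Fan [4], all these sets have a common point, which we take as $Ux$. ∎

**Lemma 2.5.** *Let $0<\kappa<1$, $t>0$, $\lambda\ge\theta+t$, $h=2\kappa t$ and $\rho=4\kappa t^2/\theta$. Assume that $(1+1/\theta)h\le1-\kappa$. Given $w_0\neq0$ and orthonormal vectors $f_1,\dots,f_\ell$ orthogonal to $w_0$, define the chain*
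$$w_{i+1}=(1-h)w_i+\sqrt{1+\rho-(1-h)^2}\,\|w_i\|f_{i+1},\qquad\xi_i=\frac{w_i-w_{i+1}}\lambda\qquad(0\le i<\ell).$$
*Then:*

(i) $\langle w_i,w_j\rangle=(1+\rho)^i(1-h)^{j-i}\|w_0\|^2$ *for $i\le j$.*

(ii) $\lambda\langle\xi_i,w_j\rangle$ *equals $h\langle w_i,w_j\rangle$ for $j\le i$, and equals $-\frac{h+\rho}{1-h}\langle w_i,w_j\rangle$ for $j>i$.*

(iii) *The pairs $X_i=(w_i,\xi_i)$ satisfy $g(X_i)\ge0$, and $[X_i,X_j]\le0$ for $i\ne j$.*

(iv) $\big\langle\xi_i,\sum_{j<\ell}w_j+w_\ell/h\big\rangle\le0$.

*Proof.* Parts (i) and (ii) follow directly from the recursion. They give
$$\lambda^2g(X_i)=\big(\lambda h-\tfrac\theta2(2h+\rho)\big)\|w_i\|^2\ge\big(th-\tfrac{\theta\rho}2\big)\|w_i\|^2=0.$$
For $i<j$ we have $\lambda\langle\xi_i,\xi_j\rangle=h\langle\xi_i,w_j\rangle$, so
$$\lambda[X_i,X_j]=\Big(h-\frac{h+\rho}{1-h}\Big(1-\frac{(1+\theta)h}\lambda\Big)\Big)\langle w_i,w_j\rangle.$$
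This is nonpositive, because $\lambda\ge\theta$ and
$$(h+\rho)(1-h-h/\theta)\ge h(1-h)-h^2/\theta+\kappa\rho=h(1-h).$$
In (iv), the terms with $j\le i$ contribute at most $\|w_i\|^2/\lambda$. The other terms contribute exactly $-(h+\rho)\|w_i\|^2/(\lambda h)$. ∎

We shall also use the following observation. Since $\delta_n+\delta_m-k\le\min\{\delta_n,\delta_m\}$, whenever $\langle x,x'\rangle\ge0$ we have
$$\Big[\Big(x,\frac x{\lambda_n}\Big),\Big(x',\frac{x'}{\lambda_m}\Big)\Big]=\frac{\delta_n+\delta_m-k}{\lambda_n\lambda_m}\langle x,x'\rangle\le\frac{\delta_n\|x\|^2}{\lambda_n^2}+\frac{\delta_m\|x'\|^2}{\lambda_m^2}.\tag{9}$$

**Lemma 2.6.** *Let $H=G\oplus G'$ and $G=\bigoplus_{n\ge0}G_n$ be orthogonal sums with $\dim G_n=n+1$. Let $P,Q$ be the projections onto $G,G'$. Let $0<\kappa<1$, $nt_n\to\infty$, $nt_n^4\to0$, and $t_n\le\delta_n$ for large $n$. Then there are vectors $v_n\in G_n$, $n\ge1$, with*
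$$\|v_n\|^2\ge(1-o(1))(1-\kappa)^2\exp(4\kappa^2nt_n^2/\theta)\tag{10}$$
*and the following property. Suppose that $z_1,z_2,\dots$ are distinct and that, for all $m,n$,*
$$Qz_n\ne0,\qquad\langle Qz_n,Qz_m\rangle\ge0,\qquad Pz_n\in G_0+\sum_{1\le j<n}[0,\infty)v_j.$$
*Then some $k$-strictly pseudo-nonspreading $T:H\to H$ satisfies $T0=0$ and*
$$\frac1n\sum_{i<n}T_{\beta_n}^iz_n=Pz_n+\frac1nQz_n+\|Qz_n\|v_n\qquad(n\ge1).\tag{11}$$

*Proof.* For large $n$, take the chain of Lemma 2.5 in $G_n$, with $t=t_n$, $\lambda=\lambda_n$, $\ell=\lfloor\kappa n\rfloor$ and $\|w_0\|=1$. We may assume $n-1-\ell\ge1/h$. Put
$$v_n=\frac1n\Big(\sum_{j<\ell}w_j+(n-1-\ell)w_\ell\Big).$$
Part (i) gives (10) and $\langle w_0,v_n\rangle\ge0$. Parts (ii) and (iv) give $\langle\xi_i,v_n\rangle\le0$. For the finitely many other $n$, take $\ell=0$ and $w_0=v_n=0$.

Given the $z_n$, multiply the $n$th chain by $\|Qz_n\|$. At *stage $n$*, prescribe the pairs
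$$\Big(z_n,\frac{Qz_n-w_0}{\lambda_n}\Big),\qquad(Pz_n+w_i,\xi_i)\quad(i<\ell),\qquad(Pz_n+w_\ell,0).$$
We call the first of these the initial pair. It has $g\ge\delta_n\|Qz_n\|^2/\lambda_n^2$, and the other pairs have $g\ge0$. So all are compatible with $(0,0)$.

Within a stage, $Pz_n$ is orthogonal to all second components and does not affect the brackets. The bracket of the initial pair with the $i$th chain pair is
$$-\frac1{\lambda_n}\Big(1-\frac{(1+\theta)h}{\lambda_n}\Big)\langle w_0,w_i\rangle\le0.$$
The other brackets of distinct pairs are nonpositive by Lemma 2.5.

Now let $X=(x,\xi)$ belong to stage $n$ and $X'=(x',\xi')$ to a later stage. The components in $G$ contribute only $\langle x',P\xi\rangle$ to $[X,X']$. This is nonpositive, because the $G_n$-component of $x'$ is a nonnegative multiple of $v_n$. The components in $G'$ contribute only when both pairs are initial, and then (9) applies. Thus all pairs are compatible.

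The initial points are distinct and lie outside $G$. The other points of a stage with $w_0\ne0$ are distinct, and their last nonzero component lies in $G_n$. All remaining pairs have second component $0$. So the pairs, together with $(0,0)$, form the graph of a function. Lemma 2.4 provides $T$.

The $T_{\beta_n}$-orbit of $z_n$ is $z_n,Pz_n+w_0,\dots,Pz_n+w_\ell$, after which it is constant. This proves (11). ∎

## 3. Main results

**Theorem 3.1.** *Let $T,A,B$ be as in Theorem 1.1, with $\Omega\ne\emptyset$. Let (3) hold and let $\beta_n\in[0,k]$. Then the sequence (2) converges strongly to $P_\Omega u$ under either of the following assumptions.*

(a) *For all large $n$,*
$$k-\beta_n\le\frac1{16}\Big(1-\frac b{2\alpha}\Big)\sqrt{\frac{1-k}n}.$$

(b) *We are in the fixed point case, $\alpha_n\le n^{-\nu+o(1)}$ for some $0<\nu\le1$, and*
$$\limsup s_n<\min\{\nu/4,1/8\}.$$

*Proof.* Put $p=P_\Omega u$ and $\gamma=1-b/(2\alpha)$. At step $n$, write $w_j=T_{\beta_n}^jz_n$, $e_j=\|w_{j+1}-w_j\|^2$ and $\varepsilon=\delta_n/\lambda_n$. Define
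$$E_n=\varepsilon\sum_{j<n}e_j,\qquad V_n=\frac1n\sum_{j<n}\|w_j-y_n\|^2,\qquad D_n=\max_{j\le n}\|w_j-w_0\|^2,$$
$$\Delta_n=\|z_n-x_n\|,\qquad R_n=\|z_n-y_{n-1}\|\le\Delta_n+\alpha_{n-1}\|u-y_{n-1}\|.$$
We take $n$ large throughout. The letter $K$ denotes constants, independent of $n$, that may change from line to line.

By (5), $\|w_j-p\|^2\le\|z_n-p\|^2+E_n$. Averaging over $j<n$ and using Lemma 2.2, we get
$$\|y_n-p\|^2+V_n\le\|x_n-p\|^2-\gamma\Delta_n^2+E_n.\tag{12}$$

**STEP I: The mean $y_n$ is close to points that act almost like fixed points.** We find two choices of $(q,Z)$ for which
$$g_q(x)\ge-\frac Kn\big(\|x-q\|^2+Z\big)\qquad\forall x\in C.\tag{13}$$
They will satisfy, respectively,
$$Z=D_n+E_n,\qquad\|q-y_n\|^2\le KZ/n^2,\tag{14}$$
$$Z=V_n+E_n,\qquad\|q-y_n\|^2\le KZ.\tag{15}$$
This is a quantitative form of the averaging argument in [3, 9], in the spirit of the ergodic estimates of Monteiro and Svaiter [13].

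For a probability vector $(\pi_j)_{0\le j<n}$, let
$$\bar w=\sum\pi_jw_j,\qquad\bar\xi=\sum\pi_jUw_j,\qquad q=\bar w-(1+\theta)\bar\xi,\qquad\Gamma=\sum\pi_jg_{\bar w}(w_j).$$
Averaging (4) for the pairs $(x,Ux)$ and $(w_j,Uw_j)$ gives
$$g_q(x)\ge\langle x-\bar w,\bar\xi\rangle-\Gamma=\langle x-q,\bar\xi\rangle-(1+\theta)\|\bar\xi\|^2-\Gamma.$$
Thus (13) holds as soon as $n^2\|\bar\xi\|^2\le KZ$ and $n\Gamma\le KZ$. By the definition of the orbit and (5),
$$\lambda_n\bar\xi=\sum\pi_j(w_j-w_{j+1}),\qquad2\lambda_n\Gamma=\sum\pi_j\big(\|w_j-\bar w\|^2-\|w_{j+1}-\bar w\|^2+\varepsilon e_j\big).$$

For $\pi_j=1/n$ we have $\bar w=y_n$, and the sums telescope. This gives the choice (14).

For $\pi_j$ proportional to $j(n-1-j)$, we have $\pi_0=\pi_{n-1}=0$, $\pi_j\le K/n$ and $|\pi_j-\pi_{j-1}|\le K/n^2$. Hence $\|\bar w-y_n\|^2\le KV_n$. Summation by parts gives $n^2\|\bar\xi\|^2\le KV_n$ and $n\Gamma\le K(V_n+E_n)$. This gives the choice (15).

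**STEP II: Bounds for the next orbit.** Take $(q,Z)$ from step $n-1$, and let $(w_j)$ be the orbit of step $n$. By (5) and (13),
$$\|w_{j+1}-q\|^2+Z\le(1+K/n)\big(\|w_j-q\|^2+Z\big)+\varepsilon e_j.$$
Consequently, for $j\le n$,
$$\|w_j-q\|^2\le\|w_0-q\|^2+\frac{Kj}n\big(\|w_0-q\|^2+Z\big)+K\varepsilon\sum_{i<j}e_i.$$

With the choice (15), this yields a constant $K_0>0$ such that
$$D_n\le K_0\big(\Delta_n^2+\alpha_{n-1}^2\|u-y_{n-1}\|^2+V_{n-1}+E_{n-1}+E_n\big).\tag{16}$$

With the choice (14), we have $\|w_0-q\|^2\le R_n^2+K(R_n^2+Z)/n$. Since $\|w_j-w_0\|^2\le2\|w_j-q\|^2+2\|w_0-q\|^2$, hypothesis (6) holds with
$$M_0=4R_n^2,\qquad M_1=\frac Kn\big(R_n^2+D_{n-1}+E_{n-1}\big).$$

**STEP III: Control of $E_n$.** We show that
$$E_n\le\tfrac78\gamma\Delta_n^2+o(1)\big(\alpha_{n-1}\|u-y_{n-1}\|^2+D_{n-1}+E_{n-1}\big).\tag{17}$$

In case (a), apply Lemma 2.3 with $t_n=\frac\gamma{16}\sqrt{\theta/n}$ and $\mu=12/\gamma$. Since $4e^{9/16}/(\mu-2)<0.71\gamma$, we obtain
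$$E_n\le\tfrac34\gamma R_n^2+Kn^{-1/2}(D_{n-1}+E_{n-1}).$$
Now (17) follows from $R_n^2\le\frac87\Delta_n^2+8\alpha_{n-1}^2\|u-y_{n-1}\|^2$.

In case (b), $\Delta_n=0$. Choose $s>\limsup s_n$ and $\mu>2$ with $\mu^2s<\min\{\nu,1/2\}$. Lemma 2.3 with $t_n=\sqrt{s\theta(\log n)/n}$ gives
$$E_n\le Kn^{\mu^2s}\big(\alpha_{n-1}^2\|u-y_{n-1}\|^2+n^{-1/2}(D_{n-1}+E_{n-1})\big).$$
This implies (17), since $n^{\mu^2s}\alpha_{n-1}\to0$ and $n^{\mu^2s-1/2}\to0$.

**STEP IV: A recursive inequality and boundedness.** Put
$$W_n=V_n+\frac{E_n}{16}+\frac{\gamma D_n}{64K_0},\qquad\Phi_n=\|y_n-p\|^2+W_n.$$
By (12) and (16),
$$\Phi_{n+1}\le\|x_{n+1}-p\|^2-\tfrac{63}{64}\gamma\Delta_{n+1}^2+\tfrac{69}{64}E_{n+1}+\tfrac14W_n+\alpha_n^2\|u-y_n\|^2.$$
Inserting (17), we get
$$\Phi_{n+1}\le\|x_{n+1}-p\|^2-\tfrac\gamma{32}\Delta_{n+1}^2+\tfrac12W_n+o(\alpha_n)\|u-y_n\|^2.$$
Expand $x_{n+1}-p=\alpha_n(u-p)+(1-\alpha_n)(y_n-p)$, and use $\|u-y_n\|^2\le2\|u-p\|^2+2\|y_n-p\|^2$. Since $(1-\alpha_n)^2+o(\alpha_n)\le1-\alpha_n$ for large $n$, it follows that
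$$\Phi_{n+1}\le(1-\alpha_n)\Phi_n+\alpha_n\tau_n-\tfrac\gamma{32}\Delta_{n+1}^2,\tag{18}$$
where
$$\tau_n=2(1-\alpha_n)\langle u-p,y_n-p\rangle+o(1).$$
As $\tau_n\le\Phi_n/2+K$, the sequence $\{\Phi_n\}$ is bounded. Hence $\{y_n\}$, $\{D_n+E_n\}$ and $\{\tau_n\}$ are bounded, and $x_{n+1}-y_n\to0$.

**STEP V: Strong convergence.** Let $b_n=\tau_n-\gamma\Delta_{n+1}^2/(32\alpha_n)$, and suppose that $\limsup b_n>0$. Pass to a subsequence along which $b_n$ is bounded below by a positive number and $y_n\rightharpoonup\bar x\in C$.

Along this subsequence $\Delta_{n+1}\to0$. Lemma 2.2 and the demiclosedness of $I-N_a$ show that $\bar x\in(A+B)^{-1}(0)$.

The points $q$ of (14) also converge weakly to $\bar x$. Taking $x=\bar x$ in (13) and passing to the limit gives $-\frac\theta2\|U\bar x\|^2\ge0$. Thus $\bar x\in\Omega$, and along the subsequence
$$b_n\le\tau_n\to2\langle u-p,\bar x-p\rangle\le0.$$
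This is a contradiction. So $\limsup b_n\le0$, and Lemma 2.1 applied to (18) gives $\Phi_n\to0$. Therefore $x_n\to p$. ∎

The next theorem shows that the order in (a) and the constant in (b) cannot be improved.

**Theorem 3.2.** *Fix sequences satisfying (3) and $\beta_n\in[0,k]$, and let $C=H=\ell^2$ and $A=0$. In each case below there are a $k$-strictly pseudo-nonspreading $T:H\to H$, an operator $B$ of the stated kind, and points $u,x_1$ such that $0\in\Omega$ and the sequence (2) satisfies $\|x_n\|\to\infty$.*

(a) *$k-\beta_n\ge2\sqrt{(1-k)/n}$ for all large $n$. Here $B$ is bounded, linear and skew-adjoint.*

(b) *$\alpha_n=n^{-\nu+o(1)}$ with $0<\nu\le1$, and $\liminf s_n>\nu/4$. Here $B=0$.*

(c) *$\liminf s_n>1/8$. Here $B=0$.*

*Proof of (a).* Use Lemma 2.6 with $\kappa=1/2$ and $t_n=2\sqrt{\theta/n}$. By (10), $\|v_n\|^2\ge3$ for large $n$.

Let $H=G\oplus iG$ be the complexification of $G$, regarded as a real Hilbert space. Put $Bx=-i\omega x$, where $\omega=\tan(\pi/12)/b$. Then $J_{\sigma_n}$ is multiplication by $e^{i\varphi_n}\cos\varphi_n$, where
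$$\varphi_n=\arctan(\omega\sigma_n)\in[\arctan(\omega a),\pi/12].$$
Take $u=0$ and let $x_1=v_0$ be a unit vector in $G_0$. Generate the sequence by (2), with $y_n$ defined as the right side of (11).

By induction, $x_n$ is a complex combination of $v_0,\dots,v_{n-1}$ whose coefficients have arguments in $[0,\pi/6]$. Indeed, the arguments for $z_n$ then lie in $[\varphi_n,\pi/4]$. Those for $x_{n+1}$ lie in $[0,\arctan(1/n)]$ if $n\ge2$, and in $[0,\varphi_1]$ if $n=1$.

The modulus of the coefficient of $v_0$ in $z_n$ is positive and strictly decreasing. So the $z_n$ satisfy all the hypotheses of Lemma 2.6, and some $T$ with $T0=0$ produces this sequence.

Since $\|Qx_n\|=o(\|x_n\|)$, for large $n$ we have
$$\begin{aligned}\|x_{n+1}\|^2&\ge(1-\alpha_n)^2\big(\|Pz_n\|^2+3\|Qz_n\|^2\big)\\&=\big(\cos^4\varphi_n+3\cos^2\varphi_n\sin^2\varphi_n+o(1)\big)\|x_n\|^2\\&=\big(1+\sin^2\varphi_n\cos2\varphi_n+o(1)\big)\|x_n\|^2.\end{aligned}$$
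Hence $\|x_n\|\to\infty$.

*Proof of (b).* Choose $s<\liminf s_n$ and $\kappa\in(0,1)$ with $4\kappa^2s>\nu$. Use Lemma 2.6 with $t_n=\sqrt{s\theta(\log n)/n}$ and $G'=\mathbb Ru$, where $\|u\|=1$. Start from $x_1=u+v_0$, with $v_0$ a unit vector in $G_0$. Again define $y_n$ by (11), now with $z_n=x_n$. Then
$$Qx_{n+1}=\alpha_nu+\frac{1-\alpha_n}nQx_n,\qquad Px_{n+1}=(1-\alpha_n)\big(Px_n+\|Qx_n\|v_n\big).$$
The $G_0$-components of the $x_n$ are distinct, and each $Qx_n$ is a positive multiple of $u$. So Lemma 2.6 provides $T$.

Since $\|Qx_n\|\ge\alpha_{n-1}$, estimate (10) gives
$$\|Qx_n\|^2\|v_n\|^2/\alpha_n\ge n^{4\kappa^2s-\nu+o(1)}\to\infty.$$
Also $v_n\perp Px_n$. Thus, for every $M>0$ and all large $n$,
$$\|Px_{n+1}\|^2\ge(1-2\alpha_n)\|Px_n\|^2+2\alpha_nM.$$
As $\sum\alpha_n=\infty$, we get $\liminf\|Px_n\|^2\ge M$ for every $M$.

*Proof of (c).* Take $u=0$ and $x_1\ne0$. Choose $s<\liminf s_n$ and $\kappa\in(0.9,1)$ with $4\kappa^2s>1/2$, and put $t_n=\sqrt{s\theta(\log n)/n}$. Let $n_0\ge13$ be large. By homogeneity, the asymptotic estimates below depend only on the parameter sequences, so $n_0$ can be fixed in advance.

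**STEP I: The orbits.** Prescribe the pair $(0,0)$ and, for $n<n_0$, the pair $(x_n,x_n/\lambda_n)$. For these $n$ we have $T_{\beta_n}x_n=0$ and $x_{n+1}=(1-\alpha_n)x_n/n$. These *early* pairs are mutually compatible by (9). We assign them all to stage $n_0-1$.

Let $H_n$ be the span of all vectors used up to stage $n$. It is finite dimensional and contains $x_{n+1}$. At a stage $n\ge n_0$, put
$$h=2\kappa t_n,\qquad\ell=\lfloor\kappa n\rfloor,\qquad\eta=\frac{\lambda_n}{2nh}<\frac14.$$
Choose orthonormal vectors $f,f_1,\dots,f_\ell$ orthogonal to $H_{n-1}$, and set
$$w_0=2\eta x_n+\sqrt{\eta-4\eta^2}\,\|x_n\|f,\qquad q=x_n-w_0.$$
Then $\|w_0\|^2=\langle q,w_0\rangle=\eta\|x_n\|^2$ and $\|q\|\le\|x_n\|$.

Form the chain of Lemma 2.5 with $t=t_n$ and $\lambda=\lambda_n$, and let $q^*=q+w_\ell$. Prescribe

* the *fast* pairs $(q+w_i,\xi_i)$, for $0\le i<\ell$;
* the *slow* pairs $(x,x/n)$, where $x=(1-\lambda_n/n)^jq^*$ and $0\le j<n-\ell$.

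Their first components are the first $n$ points of the intended orbit of $x_n$. The factors $(1-\lambda_n/n)^j$ lie in $[\kappa,1]$. Write their sum as $n\Lambda$, so that $\kappa(1-\kappa)\le\Lambda\le1-\ell/n$. Then
$$x_{n+1}=(1-\alpha_n)\Big(\Big(\frac\ell n+\Lambda\Big)q+\frac1n\sum_{i<\ell}w_i+\Lambda w_\ell\Big).\tag{19}$$

Let $M=\|w_\ell\|^2$. By Lemma 2.5(i),
$$\frac M{\|x_n\|^2}=\eta(1+\rho)^\ell=n^{4\kappa^2s-1/2+o(1)}\to\infty,\qquad\Big\|\frac1n\sum_{i<\ell}w_i\Big\|^2\le\frac{2M}{nh}=o(M).$$
Therefore
$$\|q\|=o(\sqrt M),\qquad\|x_{n+1}-\Lambda w_\ell\|=o(\sqrt M).\tag{20}$$
In particular, for $n\ge n_0$ we have $\|x_{n+1}\|\ge2\|x_n\|$. Since $\kappa>0.9$, every slow point of stage $n$ has norm at least $8\|x_{n+1}\|$.

All prescribed points are distinct. Indeed, the points of stage $n$ other than $x_n$ are distinct and lie outside $H_{n-1}$. The point $x_{n+1}$ has a nonzero $f_\ell$-component. Among the preceding points only the slow points of stage $n$ have such a component, and they have larger norm.

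By Lemma 2.4, it remains to verify compatibility.

**STEP II: Pairs of the same stage.** Two fast pairs are compatible by Lemma 2.5(iii) and translation invariance. Two slow pairs satisfy (4) directly.

For a fast pair $X=(q+w_i,\xi_i)$, Lemma 2.5 gives
$$g(X)\ge\langle q,\xi_i\rangle=\frac{(1-h)^i}{2n}\|x_n\|^2,\qquad\langle\xi_i,w_\ell\rangle\le-h\langle w_i,w_\ell\rangle.\tag{21}$$
Let $X'=(\tau q^*,\tau q^*/n)$ be a slow pair, where $\kappa\le\tau\le1$. By (20), (21) and $nh\to\infty$,
$$\begin{aligned}[X,X']&\le\frac\tau n\big(\langle w_i,w_\ell\rangle+o(M)\big)+\tau\Big(1-\frac{1+\theta}n\Big)\big(g(X)-h\langle w_i,w_\ell\rangle\big)\\&\le g(X)+o(M)/n.\end{aligned}$$
Since $g(X')\ge\kappa^2\|q^*\|^2/(2n)$ and $\|q^*\|^2=(1+o(1))M$, the two pairs are compatible.

**STEP III: Pairs of different stages.** Fix $n\ge n_0-1$ and write $y=x_{n+1}$. We first show that every pair $X=(x,\xi)$ of stage $n$ satisfies $g(X)\ge0$ and
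$$g(X)-\langle\xi,y\rangle\ge\frac3n\max\Big\{0,\ \langle x,y\rangle-\frac12\|y\|^2\Big\}.\tag{22}$$

This is trivial for $(0,0)$. Slow pairs and nonzero early pairs have the form $(x,\tau x)$, with $1/n\le\tau\le1/\theta$ and $\|x\|\ge8\|y\|$. For them $g(X)\ge\tau\|x\|^2/2$. So the left side of (22) is at least $3\tau\|x\|\|y\|$, which suffices.

For a fast pair, use (19), (21) and Lemma 2.5(iv). The coefficient of $q$ in (19) is at most $1$, so
$$g(X)-\langle\xi_i,y\rangle\ge(1-\alpha_n)\Big(\Lambda-\frac1{nh}\Big)h\langle w_i,w_\ell\rangle\ge\frac{3\Lambda}n\langle w_i,w_\ell\rangle\ge0.$$
On the other hand, (20) gives
$$\langle x,y\rangle-\tfrac12\|y\|^2=\Lambda\langle w_i,w_\ell\rangle-\tfrac12\Lambda^2M+o(M)\le\Lambda\langle w_i,w_\ell\rangle.$$
This proves (22).

Next let $X'=(x',\xi')$ belong to a stage $m>n$. We claim that the projections of $x'$ and $\xi'$ onto $H_n$ are $\phi y$ and $\psi y$, where
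$$0\le\phi\le1,\qquad0\le\psi\le2\phi/n,\qquad g(X')\ge\tfrac12\psi\|y\|^2.\tag{23}$$

Suppose first that $m=n+1$, and use the parameters of that stage. A fast pair has $\phi=1-2\eta+2\eta(1-h)^i\in[\frac12,1]$ and $\psi=(1-h)^i/m$, so (23) follows from (21). A slow pair has $\phi\in[0,1]$, $\psi=\phi/m$ and $g(X')\ge\|x'\|^2/(2m)\ge\|y\|^2/(2m)$.

Averaging the points of each stage now shows, by induction, that $x_m$ projects onto $H_n$ as $\chi y$ with $0\le\chi\le1$. For general $m$, project first onto $H_{m-1}$ and then onto $H_n$. The second projection multiplies $\phi$ and $\psi$ by $\chi$. Since $\|x_m\|\ge\|y\|$, the claim (23) follows.

Finally, put $\tilde\phi=\phi-(1+\theta)\psi$. As $n\ge12$, we have $0\le\tilde\phi\le1$ and $\psi\le3\tilde\phi/n$. By (22) and (23),
$$[X,X']-g(X')\le\psi\big(\langle x,y\rangle-\tfrac12\|y\|^2\big)+\tilde\phi\langle\xi,y\rangle\le\tilde\phi\,g(X)\le g(X).$$
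So all pairs are compatible. Lemma 2.4 provides $T$ with $T0=0$, and $\|x_n\|\to\infty$ by STEP I. ∎

Combining the two theorems, we obtain the following.

**Corollary 3.3.** *Let $0<k<1$.*

(i) *Theorem 1.1 fails for every constant $\beta\in[0,k)$, even with $A=B=0$, for every choice of sequences satisfying (3).*

(ii) *In the fixed point case, let $\alpha_n=1/(n+1)$, and let $\beta_n\in[0,k]$ equal $k-c\sqrt{(\log n)/n}$ for large $n$. If $0\le c<\sqrt{(1-k)/8}$, then $x_n\to P_{F(T)}u$ for every $k$-strictly pseudo-nonspreading $T$ with a fixed point. If $c>\sqrt{(1-k)/8}$, then $\|x_n\|\to\infty$ for some such $T$ on $\ell^2$ and some $u,x_1$.*

**Remark 3.4.** Theorem 3.1 cannot be deduced from demiclosedness and the inequality $g_p\ge0$ alone. The $k$-strict pseudocontraction $Tx=-\frac{1+k}{1-k}x$ on $\mathbb R$ has both properties. Take $A=B=0$, $u=0$, $x_1=1$, and $\delta_n>0$ with $\delta_n=\theta(\log n)/n$ for large $n$. Then $T_{\beta_n}=-(1+2\delta_n/\theta)I$ and $|x_{n+1}|\sim\frac n2|x_n|$. So for strict pseudocontractions a margin of order $(\log n)/n$ can already cause divergence. The much larger margins of Theorem 3.1 come from applying (1) to pairs of points that are not fixed.

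**Remark 3.5.** The mappings in Theorem 3.2 depend on the parameter sequences, and we do not claim that they are continuous. We have not determined the best constant in Theorem 3.1(a), or the behaviour in the fixed point case when $s_n$ tends to the critical value.
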